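# A Short Proof of the Coverage Guarantee for Federated Joint Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated conformal prediction calibrates prediction sets from scores held by clients with different data distributions. The FCPJS method of Shi, Li, Cao and Yan weights these scores by density ratios computed from sketches. Its main theorem bounds the coverage error by $O(1/\sqrt n+\sqrt{\varepsilon_m})$, where $n$ is the calibration size and $\varepsilon_m$ is the sketch error. The original proof uses seven lemmas, including a quoted uniform concentration inequality. We give a proof in three short steps whose only external tool is Hoeffding's inequality. It locates the threshold by checking the sign of one sum. The constants are explicit and independent of the number of clients, and the sketches may depend arbitrarily on the calibration data. We also show that the smoothness hypothesis, which appears in the original proof but not in the printed statement, cannot be dropped.

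## 1 INTRODUCTION

In federated learning (FL), clients may differ in covariates, labels and conditional distributions at once. Conformal prediction (CP) must then choose a score threshold from calibration data that are neither pooled nor identically distributed. Shi et al. [2026] address this problem with Federated Conformal Prediction for Joint Shift (FCPJS). Their Theorem 1 states that, with probability at least $1-\delta$,

$$
\Big|\mathbb P\big(Y_{\rm test}\in\widehat{\mathcal C}(X_{\rm test})\big)-(1-\alpha)\Big|
\le C_1\sqrt{\frac{\log(1/\delta)}{n}}+C_2\sqrt{\varepsilon_m}. \tag{1}
$$

Their proof estimates the whole cumulative distribution function (CDF) of the test score. It controls a weighted empirical process uniformly, controls two random normalizing sums, and converts the CDF error into a coverage error. The conclusion, however, concerns one quantile. *Can that quantile be located without estimating the CDF?*

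It can. Once the normalizing sum is cleared, the threshold is the point where a monotone function changes sign. This is a known way to analyze quantiles with fixed weights. In FCPJS, both the weights and the error $\varepsilon_m$ depend on the calibration data. We show that this dependence costs only a geometric series.

**Contributions.**

- We prove the guarantee directly from Hoeffding's inequality, for the same algorithm and under the hypotheses of the original proof. The complete argument is Appendix B.2.
- Separately, we show that (1) is false if the Lipschitz hypothesis of the original proof is omitted.

## 2 RELATED WORK

**CP in FL.** Lu et al. [2023] prove coverage for a mixture of clients and allow sketched quantiles. Plassier et al. [2023, 2024] adapt the weighted CP of Tibshirani et al. [2019] to federated label and covariate shift. FCPJS and the bound (1) are due to Shi et al. [2026], whose proof is the only one we know. Our Step 1 reworks their finite-difference estimate in terms of relative error. We invoke none of their lemmas.

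**Uniform concentration.** Pournaderi and Xiang [2026] and Wang and Goel [2026] bound calibration-conditional coverage through weighted Dvoretzky–Kiefer–Wolfowitz inequalities. The former also give an additive correction for estimated weights. That route resembles the one taken by Shi et al., and its concentration inequality rests on a bracketing-entropy bound. Pournaderi [2026b] treats weights estimated from the calibration covariates asymptotically, using Donsker theory.

**Concentration at a fixed quantile.** Applying Hoeffding's inequality on either side of a population quantile is classical [Serfling, 1980, Section 2.3.2]. For its use in CP, see Vovk [2012] and Duchi [2025]. The closest work is Pournaderi [2026a], who keeps the importance weights inside the summands and thereby avoids both uniform convergence and the normalizing sum. We use the same statistic and claim no credit for it. That analysis treats known ratios, with extensions to fixed estimates and interval-valued ratios. In (1), the radius itself is random, so the comparison quantiles cannot be chosen in advance. We handle this by a union bound over growing deviations, a form of the standard peeling device [van de Geer, 2000].

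## 3 PROBLEM SETUP

**Notations.** Client $k\in[K]$ holds $n_k$ calibration scores $V_i=V(X_i,Y_i)$, $i\in\mathcal I^k$, each with CDF $F^k$. The score function is fixed, and all $n=\sum_k n_k$ scores are independent. The test point is independent of the calibration procedure, and its score has CDF $F=\sum_k(n_k/n)F^k$. We write $p=1-\alpha\in(0,1)$ and use $|J|$ for Lebesgue measure.

**Federated CP.** Client $k$ sends a sketch $\widetilde F^k$ of size $m$, and the server forms $\widetilde F=\sum_k(n_k/n)\widetilde F^k$. The sketch error is the random variable

$$
\varepsilon_m=\max\Big\{\|\widetilde F-F\|_\infty,\ \max_k\|\widetilde F^k-F^k\|_\infty\Big\}.
$$

The bandwidth $h>0$ is of order $\sqrt{\varepsilon_m}$, meaning that $\kappa^{-1}\sqrt{\varepsilon_m}\le h\le\kappa\sqrt{\varepsilon_m}$ for a fixed $\kappa\ge1$. The original proof takes $\kappa=1$. The weights analyzed there are the untempered finite-difference ratios

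$$
\widehat\omega_i=\frac{\widetilde F(V_i+h)-\widetilde F(V_i-h)}{\widetilde F^k(V_i+h)-\widetilde F^k(V_i-h)},\qquad i\in\mathcal I^k. \tag{2}
$$

The FCPJS threshold is the weighted $p$-quantile of the scores, which can be written as

$$
\widehat Q=\inf\{t:\widehat S(t)\ge0\},\qquad
\widehat S(t)=\frac1n\sum_{i=1}^n\widehat\omega_i\big(\mathbf 1\{V_i\le t\}-p\big). \tag{3}
$$

The prediction set is $\widehat{\mathcal C}(x)=\{y:V(x,y)\le\widehat Q\}$. The coverage in (1) is conditional on the calibration data and the sketches, so it equals $F(\widehat Q)$. If a weight is undefined or nonpositive, any choice of $\widehat Q$ is allowed. The proof shows that this happens only when the bound is trivial.

**Assumptions.** Scores take values in a domain $\mathcal V$ that is an interval, or a finite union of intervals, each of length at least $\ell>0$.

- **(A1) Overlap.** Each $F^k$ has a density $f^k\ge c_0>0$ on $\mathcal V$.
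- **(A2) Smoothness.** Each $f^k$ is $L$-Lipschitz on $\mathcal V$.

The mixture density $f$ inherits both properties. The exact weights are $\omega_i=f(V_i)/f^k(V_i)$ for $i\in\mathcal I^k$.

Shi et al. state (A1) in their theorem and impose (A2) in their Lemma 2 and in Step 2 of their proof. They leave the shape of $\mathcal V$ implicit, but that lemma integrates the Lipschitz bound over an interval around each point. They also assume that the exact weights have finite second moments. We do not need to assume this, because it follows from the conditions above.

## 4 COVERAGE UNDER JOINT SHIFT

We first explain why (A2) belongs in the statement. We then describe the argument and state the guarantee.

### 4.1 MOTIVATION

Since the printed theorem does not list (A2), one might hope that a different proof could avoid it. No proof can.

**Proposition 1** (Failure without Smoothness)**.** *Let $K=2$, $n_1=n_2=n/2$, $\mathcal V=(0,1]$, $F^1(v)=v^{3/4}$ and $F^2(v)=v$. Then (A1) holds and the exact weights have finite second moments. Let each sketch be the client's empirical CDF, and take $h=\sqrt{\varepsilon_m}$. For each $\alpha\in(0,1/2]$ there is $c>0$ such that, almost surely, for all large even $n$,*

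$$
F(\widehat Q)-(1-\alpha)\ge c\,\varepsilon_m^{3/8}.
$$

*Moreover, $1/n\le\varepsilon_m\to0$ almost surely.*

**Remark 1.** *For fixed $C_1,C_2,\delta$, the right side of (1) is $O(\varepsilon_m^{1/2})$ in this example. Hence (1) fails with probability tending to one. The proposition is proved in Appendix B.1 and plays no part in the proof of Theorem 1.*

### 4.2 METHOD

With positive weights, $\widehat S$ is nondecreasing. To trap $\widehat Q$, it therefore suffices to find one point where $\widehat S$ is negative and one where it is positive.

With exact weights, the sum in (3) has mean $F(t)-p$. We consider the points where this mean is $\pm r,\pm2r,\ldots$ and require only that the sum retain half of its mean at each of them. The failure probabilities decay geometrically, so the union bound costs a constant factor. We then choose the first pair of points whose margin absorbs the error in the weights. This choice can be made after the sketches are seen.

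### 4.3 THEORETICAL ANALYSIS

**Theorem 1** (Coverage Guarantee of Shi et al., with Explicit Constants)**.** *Assume (A1) and (A2), and put*

$$
B=\frac{1/\ell+L\ell}{c_0},\qquad C_1=\sqrt6\,B,\qquad
C_2=\kappa\max\Big\{\frac{8B(L+2)}{c_0},\ \frac1\ell\Big\}.
$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\big|F(\widehat Q)-(1-\alpha)\big|\le B\sqrt{\frac{2\log(3/\delta)}{n}}+C_2\sqrt{\varepsilon_m}. \tag{4}
$$

*In particular, (1) holds with these constants for every $\delta\le1/2$.*

**Remark 2.** *The constants do not depend on $K$, the $n_k$, $m$ or $\alpha$, and neither $n$ nor $m$ must be large. The original proof obtains $\log(4/\delta)$ and absorbs the $4$ into $C_1$. That step, like ours from (4) to (1), is valid on any range $\delta\le\delta_0<1$, with $C_1$ depending on $\delta_0$.*

*If $\varepsilon_m\ge1/(2n)$, then (4) gives (1) for all $\delta\in(0,1)$ with $C_2+3B$ in place of $C_2$, because $\sqrt{2\log 3/n}\le3\sqrt{\varepsilon_m}$. This condition holds whenever $\widetilde F$ is the CDF of a distribution on at most $n$ points, since $F$ is continuous.*

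Table 1 compares the two arguments.

| Task | Shi et al. [2026] | Appendix B.2 |
|---|---|---|
| Weight error | Two density estimates and a quotient expansion (Lemmas 2, 3) | One relative-error inequality |
| Sampling error | Quoted uniform concentration and a ratio expansion (Lemmas 1, 6, 7) | Hoeffding's inequality and a geometric series |
| Change of normalization | Lemma 4 | Not needed |
| Passage to coverage | Quantile stability (Lemma 5) | Two signs |

Table 1: **Ingredients of the two proofs.**

The shorter argument also settles two points that the original passes over. Near an endpoint of $\mathcal V$, a centered finite difference does not approximate the density, as their Lemma 2 requires. In our proof, the length of the truncated window cancels in (2). Also, the weighted empirical CDF can jump above $1-\alpha$ at $\widehat Q$, which the upper bound in their Lemma 5 does not account for. Our proof never evaluates that CDF at $\widehat Q$.

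## 5 LIMITATIONS AND FUTURE WORK

As in the original theorem, the guarantee concerns the client mixture, untempered weights and a bandwidth matched to $\varepsilon_m$. We have not optimized the constants, which use a supremum bound on the weights. The variance-sensitive estimates of Pournaderi [2026a] may improve them. Proposition 1 shows that some regularity is needed, but it does not identify the weakest condition that gives the rate $\sqrt{\varepsilon_m}$.

## 6 SUMMARY

The FCPJS guarantee follows from a relative-error bound on the weights, Hoeffding's inequality on a grid of population quantiles, and the monotonicity of one sum. It requires neither empirical-process theory nor any control of a normalizing sum.

## A ADDITIONAL BACKGROUND DETAILS

**Hoeffding's inequality** [Hoeffding, 1963, Theorem 2]. Let $\overline Z$ be the average of $n$ independent random variables, each taking values in an interval of length $B$. For $s>0$, each of the events $\overline Z-\mathbb E\overline Z\ge s$ and $\overline Z-\mathbb E\overline Z\le-s$ has probability at most $\exp(-2ns^2/B^2)$. The variables need not be identically distributed.

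## B TECHNICAL PROOFS

### B.1 PROOF OF PROPOSITION 1

*Proof.* Put $a=3/4$. The densities $f^1(v)=av^{a-1}$ and $f^2=1$ are at least $a$. The ratio $f/f^1$ is bounded, and $f/f^2=(1+f^1)/2$ is square integrable. The empirical CDFs have jumps of size at least $2/n$, so $\varepsilon_m\ge1/n$. By the Glivenko–Cantelli theorem, $h^2=\varepsilon_m\to0$ almost surely. The rest is a deterministic calculation as $h\to0$, uniform in $t\in[1/4,1]$.

**Step 1.** For $v\in(0,1]$, let $D^k(v)=F^k(v+h)-F^k(v-h)$ and $R=D^1/D^2$. Then $R(v)$ is the mean of the decreasing function $f^1$ over $[v-h,v+h]\cap(0,1]$. Hence $R$ is nonincreasing and $a\le R\le h^{a-1}$.

Since $D^k\ge ah$ and $\varepsilon_m=h^2$, the sketched increments equal $(1+O(h))D^k$. In particular, the weights are positive, and $A(t)=n^{-1}\sum_i\widehat\omega_i\mathbf 1\{V_i\le t\}$ satisfies

$$
4A(t)=(1+O(h))\Big[\int_0^t(1+1/R)\,d\widetilde F^1+\int_0^t(1+R)\,d\widetilde F^2\Big].
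$$

Both integrands are monotone and $O(h^{a-1})$. By integration by parts, replacing $\widetilde F^k$ with $F^k$ costs $O(h^{a-1}\varepsilon_m)=O(h)$. Thus

$$
4A(t)=(1+O(h))\Big[2F(t)+\int_0^t\frac{f^1}{R}\,dv+\int_0^tR\,dv+O(h)\Big]. \tag{5}
$$

**Step 2.** On $(0,2h]$ we have $R\ge f^1(3h)$, so this range contributes at most $(2h)^a/f^1(3h)=O(h)$ to the first integral. For $v>2h$ we have $f^1(v)/R(v)=1+O(h/v)$. The first integral is therefore $t+O(h\log(1/h))$.

For $t\le1-h$, the second integral is

$$
\int_0^h(v+h)^{a-1}dv+\frac1{2h}\int_{t-h}^{t+h}u^a\,du-\frac1{2h}\int_0^{2h}u^a\,du
=t^a-\gamma h^a+O(h),
$$

where $\gamma=(1+a-2^a)/(a(a+1))>0$. The estimate extends to $t\le1$ because $R=O(1)$ on $[1-h,1]$.

**Step 3.** Substitution in (5) gives $A(t)=F(t)-\gamma h^a/4+o(h^a)$. Hence

$$
\widehat S(t)=A(t)-pA(1)=F(t)-p-\alpha\gamma h^a/4+o(h^a).
$$

Choose $t$ with $F(t)=p+\alpha\gamma h^a/8$. For small $h$, it lies in $[1/4,1]$ because $F(1/4)<1/2\le p$, and $\widehat S(t)<0$. Therefore $\widehat Q\ge t$, which proves the claim with $c=\alpha\gamma/8$. □

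### B.2 PROOF OF THEOREM 1

*Proof.* Every $v\in\mathcal V$ lies in an interval of length $\ell$ inside $\mathcal V$. Integrating $f$ over it gives $1\ge\ell(f(v)-L\ell)$. Thus $c_0\le f\le c_0B$, so $B\ge1$ and $0<\omega_i\le B$. Put

$$
r=B\sqrt{\frac{2\log(3/\delta)}n},\qquad
\eta=\frac{\kappa(L+2)\sqrt{\varepsilon_m}}{c_0},\qquad
S(t)=\frac1n\sum_{i=1}^n\omega_i\big(\mathbf 1\{V_i\le t\}-p\big).
$$

On outcomes with $C_2\sqrt{\varepsilon_m}\ge1$, inequality (4) is trivial. In the deterministic Steps 1 and 3, we may therefore assume $h\le\ell$ and $\eta\le1/2$.

**Step 1 (weights).** Fix $v\in\mathcal V$ and let $J=[v-h,v+h]\cap\mathcal V$, so that $|J|\ge h$. Let $G$ be any of $F,F^1,\ldots,F^K$, with density $g$ and sketch $\widetilde G$. Since $G(v+h)-G(v-h)=\int_Jg$,

$$
\big|\widetilde G(v+h)-\widetilde G(v-h)-|J|\,g(v)\big|
\le2\varepsilon_m+Lh|J|
\le\Big(\frac{2\varepsilon_m}h+Lh\Big)|J|
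\le\eta\,|J|\,g(v).
$$

The factor $|J|$ cancels in (2), leaving $\widehat\omega_i=\omega_i(1+\theta_i)/(1+\theta_i')$ with $|\theta_i|,|\theta_i'|\le\eta$. Hence $\widehat\omega_i>0$ and $|\widehat\omega_i-\omega_i|\le 2B\eta/(1-\eta)\le4B\eta$. It follows that $\widehat S$ is nondecreasing and

$$
|\widehat S(t)-S(t)|\le4B\eta\qquad\text{for all }t. \tag{6}
$$

**Step 2 (sampling).** The summands of $S(t)$ are independent and lie in $[-pB,(1-p)B]$. A summand from client $k$ has mean

$$
\int_{\mathcal V}\frac{f(v)}{f^k(v)}\big(\mathbf 1\{v\le t\}-p\big)f^k(v)\,dv=F(t)-p.
$$

For each nonzero integer $j$ with $0<p+jr<1$, use the continuity of $F$ to fix $t_j$ with $F(t_j)=p+jr$. Then $\mathbb ES(t_j)=jr$. For either sign of $j$, Hoeffding's inequality gives

$$
\mathbb P\Big(\frac{S(t_j)}{jr}\le\frac12\Big)\le\exp\Big(-\frac{nj^2r^2}{2B^2}\Big)=(\delta/3)^{j^2}.
$$

These probabilities sum to at most $2\sum_{j\ge1}(\delta/3)^j=2\delta/(3-\delta)\le\delta$. So, with probability at least $1-\delta$,

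$$
\frac{S(t_j)}{jr}>\frac12\qquad\text{whenever }t_j\text{ is defined}. \tag{7}
$$

**Step 3 (signs).** Suppose (7) holds. Since it covers all indices at once, we may take the data-dependent index $j=\lceil8B\eta/r\rceil\ge1$. By (6) and (7),

$$
\widehat S(t_j)>\frac{jr}2-4B\eta\ge0,\qquad
\widehat S(t_{-j})<-\frac{jr}2+4B\eta\le0,
$$

each inequality holding whenever its point is defined. By (3) and monotonicity, the first gives $\widehat Q\le t_j$, so $F(\widehat Q)\le p+jr$. The second gives $\widehat Q\ge t_{-j}$, so $F(\widehat Q)\ge p-jr$. If $t_j$ or $t_{-j}$ is undefined, the corresponding bound follows from $0\le F\le1$. Therefore

$$
|F(\widehat Q)-p|\le jr\le r+8B\eta\le r+C_2\sqrt{\varepsilon_m},
$$

which is (4). For $\delta\le1/2$ we have $\log(3/\delta)\le3\log(1/\delta)$, and (1) follows. □
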